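\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\cG{{\mathcal G}}
\newcommand\cP{{\mathcal P}}
\newcommand\cC{{\mathcal C}}
\newcommand\lW{{\llbracket}}
\newcommand\rW{{\rrbracket}}
\newcommand\ve{\varepsilon}
\newcommand\one{{\mathbf 1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Sharp decay of the inverse of matrices\\ outside the Wiener algebra\\ with applications to Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.}
A bounded invertible matrix over $\Z^d$ with entries $O(|i-j|^{-s})$ has an inverse with the same decay if $s>d$. We study the worst case when $0<s\le d$. For $d/2<s<d$, given bounds on the norms of the matrix and its inverse, the slowest possible decay of the inverse is $(\log|i-j|)^{-\gamma}$ up to constant factors, where $\gamma$ is an explicit function of $s/d$ and the condition number. For $s\le d/2$ the inverse need not decay at all. For $s=d$ and positive definite matrices the decay is polynomial, and the best exponent that does not depend on the norm of the matrix solves an equation in the digamma function. We then disprove a generalization of Wiener's theorem stated by Bickel and Lindner and draw conclusions about partial correlations of Gaussian processes.
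\end{quote}

\section{Introduction}
Let $\ell^2=\ell^2(\Z^d)$, and think of a bounded operator $A$ on $\ell^2$ as a matrix $(a_{ij})_{i,j\in\Z^d}$. Suppose that $A$ is invertible and that
\begin{equation}\label{eq:class}
\|A\|\le M,\qquad \|A^{-1}\|\le 1/m,\qquad |a_{ij}|\le w(|i-j|)\quad(i\ne j),
\end{equation}
where $w$ decreases to zero and $\kappa:=M/m>1$. If $w$ is summable over $\Z^d$ then $A$ belongs to the {\sl Wiener algebra}, and hence so does $A^{-1}$. For $w(r)=Lr^{-s}$ with $s>d$, Jaffard's theorem \cite{Jaffard} says that the entries of $A^{-1}$ are again $O(|i-j|^{-s})$.

Bickel and Lindner \cite{BL} approach the Wiener algebra through banded approximations of $A^{-1}$, with covariance matrices in mind. In \cite[\S4.1]{BL} they assert, without proof, that inverse closedness survives when diagonals are replaced by the spheres of a metric. On $\Z^d$ this would give a theorem for all $s>1$, well inside the non-summable range. We find out what is true in that range. For $w(r)=Lr^{-s}$ our results read as follows.
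\begin{itemize}
\item If $0<s\le d/2$ then the entries of $A^{-1}$ need not tend to zero, even if $A$ is positive definite and $\kappa$ is close to $1$.
\item If $d/2<s<d$ then they are $O((\log|i-j|)^{-\gamma})$, where
\begin{equation}\label{eq:gamma}
\gamma=\frac{\log\frac{\kappa+1}{\kappa-1}}{\log\frac d{2s-d}}\ \text{ in general},\qquad
\gamma=\frac{2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}{\log\frac d{2s-d}}\ \text{ for positive definite }A.
\end{equation}
In both cases one matrix attains the bound, up to a constant factor, on all distant diagonals.
\item If $s=d$ and $A$ is positive definite then they are $O(|i-j|^{-\eta'})$ for all $\eta'<\eta$. Here $\eta\in(0,d)$ is the solution of
\begin{equation}\label{eq:eta}
2\psi\Big(\frac d4\Big)-\psi\Big(\frac{d+\eta}4\Big)-\psi\Big(\frac{d-\eta}4\Big)\ =\ \frac{2m}{\omega L},
\end{equation}
with $\psi=\Gamma'/\Gamma$ and $\omega=2\pi^{d/2}/\Gamma(d/2)$. No exponent larger than $\eta$ is valid for all $M$.
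\end{itemize}

{\bf Outline of the Paper. }
Section \ref{sec:tools} contains a general upper bound and two devices for building examples. In Section \ref{sec:sub} we show that the inverses decay uniformly if and only if $w$ is square summable, and we find the exact rate when, in addition, $r^sw(r)$ eventually increases for some $s<d$. Section \ref{sec:crit} deals with $w(r)=Lr^{-d}$ and with regular profiles between this one and the summable ones.

The summable case is classical \cite{Baskakov,Jaffard,Kurbatov}. Its quantitative and operator-valued versions (see e.g.\ \cite{GK2,KB,ShinSun}) need $s>d$ when applied to $w(r)=Lr^{-s}$. The results on band-dominated matrices in \cite{BL,GK1} start from approximability by banded matrices in norm, which \eqref{eq:class} does not supply, and \cite{FSZ} treats slow decay for special triangular Toeplitz matrices. We know of no earlier decay bound under \eqref{eq:class} alone for $s\le d$.

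Several of our tools are borrowed. The upper bounds build on the Chebyshev argument of Demko, Moss and Smith \cite{DMS} and on the weights of Combes and Thomas \cite{CT}. The examples in Section \ref{sec:sub} are static relatives of protocols for quantum state transfer. Guo et al.\ \cite{Guo} move a particle through one widely spread state and meet the threshold $d/2$, and Tran et al.\ \cite{Tran} move it through boxes of doubling size. Those papers concern transfer times without a constraint on the spectrum. For the inverse, the extremal chains turn out to pass through shells whose radii grow doubly exponentially when $d/2<s<d$.

In Section \ref{sec:gen} we return to the generalized Wiener norm of \cite{BL}. Section \ref{sec:Gauss} translates the results to Gaussian processes and shows that, for $d=1$, the logarithmic rate cannot occur in the stationary case.

\medskip
{\bf Notations. }
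We write $|\cdot|$ for the Euclidean norm and $e_j$ for the standard basis vectors of $\ell^2$. A {\sl profile} is a nonincreasing function $w:[0,\infty)\to(0,\infty)$ with limit zero; formulas for particular profiles are meant for $r\ge1$. For functions of the radius we abbreviate $w(x):=w(|x|)$, and so on. As in \cite{BL}, the size of the $k$-th diagonal of a matrix $B$ is measured by
\[
d_k(B)\ :=\ \sup\{|b_{ij}|: i-j=k\},\qquad k\in\Z^d .
\]
Fix $0<m<M$ and put $a:=(M+m)/2$ and $b:=(M-m)/2$. Let $\cG=\cG(w,m,M)$ be the set of all invertible $A$ with \eqref{eq:class}, and let $\cP=\cP(w,m,M)$ consist of its self-adjoint positive definite elements. The letter $\cC$ stands for either class, and we put
\[
q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad p:=q^2\quad\text{if }\cC=\cP,\qquad\qquad
p:=q:=\frac{\kappa-1}{\kappa+1}\quad\text{if }\cC=\cG .
\]
Positive constants $c,C$ may depend on $d,w,m,M$ and on other fixed parameters, but never on $A$ or $k$.

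\section{Nearly block tridiagonal matrices}\label{sec:tools}
A matrix in $\cG$ can be far from banded. If $w$ is square summable, however, it is nearly block tridiagonal with respect to rapidly growing shells around any given point. We first show that the bound of \cite{DMS} tolerates this kind of error with no loss in the rate.

\begin{lemma}\label{lem:DMS}
Let $B$ be self-adjoint with $mI\le B\le MI$, and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $P_0\le P_1\le\cdots$ be orthogonal projections converging strongly to $I$, and let $\|g\|\le K$. If
\[
\|(I-P_{t+1})BP_t\|\le Kq^{2t}\qquad\text{and}\qquad\|(I-P_t)g\|\le Kq^{2t}
\]
for all $t\ge0$, then $\|(I-P_n)B^{-1}g\|\le Cq^n$ for all $n\ge0$, with $C=C(K,m,M)$.
\end{lemma}
\begin{proof}
Write $B=aI-bX$, so that $\|X\|\le1$. Put $Q_0=P_0$, $Q_t=P_t-P_{t-1}$, and split $X=X_0+Y$ with $X_0=\sum_{|l-t|\le1}Q_lXQ_t$. By assumption $\|Q_lYQ_t\|\le Cq^{2\max(l,t)}$, so
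\[
\delta_t:=\sum_l\|Q_lYQ_t\|\ \le\ C(t+1)q^{2t}.
\]
With $D=\sum_t\delta_tQ_t$ we have $-D\le Y\le D$. Hence
\[
X':=(I+D)^{-1/2}X_0(I+D)^{-1/2}
\]
is a self-adjoint block tridiagonal contraction. The $(t,l)$ block of $X_0-X'$ has norm at most $\delta_t+\delta_l$, and therefore $\|Q_t(X-X')\|\le C(t+1)q^{2t}$.

The vector $u=B^{-1}g$ solves $(aI-bX')u=g'$ with $g'=g+b(X-X')u$, and $\|Q_tg'\|\le C(t+1)q^{2t}$. In the Chebyshev expansion
\[
(aI-bX')^{-1}\ =\ \frac1{\sqrt{mM}}\Big(I+2\sum_{l\ge1}q^lT_l(X')\Big)
\]
we have $\|T_l(X')\|\le1$, and $(I-P_n)T_l(X')Q_t=0$ for $0\le l\le n-t$. Thus $\|(I-P_n)(aI-bX')^{-1}Q_t\|\le Cq^{n-t}$ for all $t$, the case $t>n$ being trivial. Summing over $t$ gives $\|(I-P_n)u\|\le Cq^n\sum_t(t+1)q^t$.
\end{proof}

An entry of $A^{-1}$ lies in a column and in a row. The next lemma lets us use the decay of both.

\begin{lemma}\label{lem:two}
Let $A\in\cG$, $u=A^{-1}e_j$ and $v=(A^*)^{-1}e_i$. If $u',v'\in\ell^2$ satisfy $u'(i)=v'(j)=0$, then
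\[
|(A^{-1})_{ij}|\ \le\ M\,\|u-u'\|\,\|v-v'\|+|\langle Au',v'\rangle|.
\]
\end{lemma}
\begin{proof}
We have $\langle Au,v'\rangle=\langle e_j,v'\rangle=0$ and $\langle Au',v\rangle=\langle u',e_i\rangle=0$. So $\langle A(u-u'),v-v'\rangle=(A^{-1})_{ij}+\langle Au',v'\rangle$.
\end{proof}

We now combine the two lemmas. As in \cite[Proposition 2.2]{BL}, the non-self-adjoint case goes through $A^*A$.

\begin{proposition}\label{prop:shells}
Suppose that $r_0\ge1$ and that, for all $t\ge0$,
\begin{equation}\label{eq:radii}
r_{t+1}\ge2r_t,\qquad r_t^d\sum_{|x|>r_{t+1}/2}w(x)^2\ \le\ Kq^{4t}.
\end{equation}
Then $d_k(A^{-1})\le Cp^n$ whenever $A\in\cC$, $n\ge1$ and $|k|\ge3r_n$. Here $C=C(K,d,m,M)$.
\end{proposition}
\begin{proof}
Let $i-j=k$, define $u,v$ as in Lemma \ref{lem:two}, and let $P_t$ be the restriction to $\{x:|x-j|\le r_t\}$. Estimating by the Frobenius norm, we get
\begin{equation}\label{eq:leak}
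\|(I-P_{t+1})AP_t\|+\|(I-P_{t+1})A^*P_t\|\ \le\ Cq^{2t}.
\end{equation}
We claim that $u':=P_{n-1}u$ satisfies $\|u-u'\|\le Cp^{n/2}$. For $\cC=\cP$ this is Lemma \ref{lem:DMS} with $B=A$ and $g=e_j$. For $\cC=\cG$ write $u=B^{-1}g$ with $B=A^*A$ and $g=A^*e_j$. By \eqref{eq:leak}, both $(I-P_{2t+2})BP_{2t}$ and $(I-P_{2t})g$ have norm at most $Cq^{4t}$. Lemma \ref{lem:DMS}, applied with $m^2,M^2$ and the projections $P_{2t}$, gives $\|(I-P_{2l})u\|\le Cq^l$, and the claim follows.

In the same way, the restriction $v'$ of $v$ to $\{x:|x-i|\le r_{n-1}\}$ satisfies $\|v-v'\|\le Cp^{n/2}$. Since $P_nv'=0$, \eqref{eq:leak} gives $|\langle Au',v'\rangle|\le Cq^{2n}\le Cp^n$. Now apply Lemma \ref{lem:two}.
\end{proof}

For the examples we use two devices. The first is a {\sl chain}. Let $\chi_0=e_0,\chi_1,\dots,\chi_l=e_k$ be real unit vectors with finite, pairwise disjoint supports. For an invertible real symmetric tridiagonal matrix $J=(J_{tt'})_{t,t'=0}^l$ put
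\begin{equation}\label{eq:chain}
A_k\ :=\ aI+\sum_{t,t'}(J-aI)_{tt'}\,\chi_t\chi_{t'}^T .
\end{equation}
Each off-diagonal entry of $A_k$ comes from at most one term of this sum. Moreover $A_k$ is unitarily equivalent to $J\oplus aI$, and
\begin{equation}\label{eq:corner}
|(A_k^{-1})_{k0}|\ =\ |(J^{-1})_{l0}|\ =\ \frac{|J_{01}J_{12}\cdots J_{l-1,l}|}{|\det J|}.
\end{equation}

The second is {\sl gluing}. Take countably many matrices $A_k\in\cC$, each the direct sum of a finite block and $aI$. Translate the blocks to disjoint subsets of $\Z^d$ and form their direct sum, with $aI$ on the remaining indices. The result $A$ is in $\cC$, and $A^{-1}$ contains a translate of the inverse of each block. So it suffices to construct examples for one diagonal at a time.

\section{The inverse decays iff the profile is square summable}\label{sec:sub}
We begin with the qualitative question, which needs no regularity of $w$.

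\begin{theorem}\label{th:l2}
Let $w$ be a profile.

{\rm a)} If $\sum_xw(x)^2<\infty$ then $\sup_{A\in\cG}d_k(A^{-1})\to0$ as $|k|\to\infty$.

{\rm b)} If $\sum_xw(x)^2=\infty$ then there is a real $A\in\cP$ with
\[
d_k(A^{-1})\ \ge\ \Delta:=\frac12\Big(\frac1{\sqrt m}-\frac1{\sqrt M}\Big)^2\qquad\text{for all }k\ne0 .
\]
The constant is optimal, since $d_k(A^{-1})\le\Delta+w(k)/(mM)$ for all $A\in\cP$ and $k\neq0$.
\end{theorem}
\begin{proof}
a) Choose radii with \eqref{eq:radii} one after the other and apply Proposition \ref{prop:shells}.

b) Put $g=\sqrt{mM}$, define $\xi>0$ by $2\xi^2=(g-m)(M-g)$, and let
\[
J=\begin{pmatrix}g&\xi&0\\ \xi&M+m-g&\xi\\0&\xi&g\end{pmatrix}.
\]
Its eigenvalues are $m,g,M$, and the corner entry of its inverse is $\xi^2/(mgM)=\Delta$. By monotonicity $\sum_xw(2x)^2=\infty$. So there is a finite set $\Omega\subset\{|x|>|k|\}$ with $Z^2:=\sum_{x\in\Omega}w(2x)^2\ge\xi^2$. Let $\chi_1(x)=w(2x)/Z$ on $\Omega$ and $\chi_1=0$ elsewhere. Then $\xi\chi_1(x)\le\min(w(x),w(x-k))$. Hence the chain $e_0,\chi_1,e_k$ gives $A_k\in\cP$, and we glue.

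For the last statement, note that $1/t+t/(mM)$ maps $[m,M]$ onto an interval of length $2\Delta$. So $A^{-1}+A/(mM)$ is within $\Delta$ of a multiple of $I$ in norm.
\end{proof}

For the rest of this section we assume that
\begin{equation}\label{eq:sub}
\sum_xw(x)^2<\infty\quad\text{and, for some $s<d$,}\quad r^sw(r)\text{ is nondecreasing for large }r .
\end{equation}
Then $s>d/2$, so that $\beta:=2s/d-1\in(0,1)$. The function
\[
\Phi(r)\ :=\ \Big(\int_r^\infty w(t)^2\,t^{d-1}\,dt\Big)^{-1/d}
\]
is continuous, strictly increasing and unbounded. For large $r$ and all $\tau\ge1$ we have $w(\tau r)\ge\tau^{-s}w(r)$, and consequently
\begin{equation}\label{eq:Phi}
\Phi(\tau r)\le\tau^\beta\Phi(r),\qquad
c\le\Phi(r)^d\sum_{|x|>r}w(x)^2\le C,\qquad
w(r)\le C\,(r\Phi(r))^{-d/2}.
\end{equation}
These follow, in turn, by substitution, by comparing the sum with the integral, and by integrating over $[r,2r]$ only. In particular $\Phi(r)/r\to0$. Fix $r_*\ge3$ so large that all these estimates, and $\Phi(r)\le r/2$, hold for $r\ge r_*/3$. With $\Phi^n$ denoting the $n$-th iterate, put
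\[
N(R)\ :=\ \min\{n\ge0:\ \Phi^n(R)\le r_*\}.
\]
Enlarging $r_*$ changes $N$ by a bounded amount.

\begin{theorem}\label{th:main}
Let the profile $w$ satisfy \eqref{eq:sub}, and let $\cC$ be $\cP$ or $\cG$.

{\rm a)} For all $A\in\cC$ and $k\ne0$ we have $d_k(A^{-1})\le C\,p^{N(|k|)}$.

{\rm b)} There is a real symmetric $A\in\cC$ with $d_k(A^{-1})\ge c\,p^{N(|k|)}$ for all sufficiently large $|k|$.
\end{theorem}
\begin{proof}
Put $R=|k|$.

a) Define $\Lambda>1$ by $\Lambda^{(1-\beta)d}=q^{-4}$, and enlarge $r_*$ so that $\Phi(r)\le r/(2\Lambda)$ for $r\ge r_*$. We may assume that $n:=N(R)-1\ge1$. Put
\[
y_0=\Phi^n(R),\qquad y_{t+1}=\Phi^{-1}(y_t),\qquad r_t=\frac{y_t}{3\Lambda^t}.
\]
Then $y_0>r_*$, $y_{t+1}\ge2\Lambda y_t$ and $y_n=R$. Hence $r_0\ge r_*/3$, $r_{t+1}\ge2r_t$ and $3r_n\le R$. By \eqref{eq:Phi}, $y_t=\Phi(y_{t+1})\le(6\Lambda^{t+1})^\beta\,\Phi(r_{t+1}/2)$, and so
\[
r_t^d\sum_{|x|>r_{t+1}/2}w(x)^2\ \le\ C\Big(\frac{r_t}{\Phi(r_{t+1}/2)}\Big)^d\ \le\ C\Lambda^{-(1-\beta)dt}\ =\ Cq^{4t}.
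\]
Proposition \ref{prop:shells} gives the claim.

b) We build a chain that leaves $0$ through growing shells and reaches $k$ through shrinking ones.

{\sl The radii.} Let $K\ge2$ be a large constant, to be fixed below. Choose $r'\ge r_*$ with $\Phi(r)\le r/K^2$ for $r\ge r'$, and then $\bar r\ge r'$ with $\Phi(\bar r)\ge r'$. Put
\[
R_0=R/3,\qquad R_{t+1}=K\Phi(R_t),
\]
and let $n$ be the first index with $R_n\le\bar r$. For large $R$ we have $n\ge2$. For $0\le t\le n$ we have $R_t\ge r'$ and $R_{t+1}\le R_t/K$. By induction and \eqref{eq:Phi}, $R_t\le K^{1/(1-\beta)}\Phi^t(R)$ for $t\le\min(n,N(R))$. If $n>N(R)$ then $R_{N(R)}$ is therefore bounded, and only boundedly many steps remain. In any case
\begin{equation}\label{eq:n}
n\ \le\ N(R)+O(1).
\end{equation}

{\sl The vectors.} Let $\Omega_t=\{R_t<|x|\le R_{t-1}\}$ for $1\le t\le n$, and let $\Omega_0=\{2R<|x|\le R'\}$ with $R'$ large. Put $Z_t^2=\sum_{x\in\Omega_t}w(x)^2$. Until $K$ is fixed, $c$ and $C$ do not depend on it. For $t\ge1$ we have $\Phi(R_{t-1})=R_t/K\ge K\Phi(R_t)$. So, for large $K$, \eqref{eq:Phi} gives $Z_t^2\ge c\,\Phi(R_t)^{-d}$. The same holds for $t=0$ if $R'$ is large enough, because $\Phi(2R)\le6\Phi(R_0)$.

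Let $\varphi_t$ be the unit vector that equals $w/Z_t$ on $\Omega_t$ and vanishes elsewhere. Using \eqref{eq:Phi} once more, we get
\begin{equation}\label{eq:phi}
\varphi_t(x)\le C\,(R_{t+1}/K)^{d/2}\,w(x),\qquad \|\varphi_t\|_\infty\le CR_t^{-d/2},\qquad 0\le t\le n .
\end{equation}
For $t\ge1$ put $\varphi_{-t}(x)=\varphi_t(x-k)$. The supports of $\varphi_{-n},\dots,\varphi_n,e_0,e_k$ are pairwise disjoint.

Let $t\ge0$, $t'\in\{t,t+1\}$, $x\in\Omega_t$ and $y\in\Omega_{t'}$. We may assume $|y|\le|x|$, so that $w(x)\le2^dw(2x)\le2^dw(x-y)$. Then \eqref{eq:phi} yields
\[
\varphi_t(x)\varphi_{t'}(y)\ \le\ CK^{-d/2}w(x-y).
\]
The same argument covers the pair $\varphi_0,\varphi_{-1}$, and pairs of negative indices follow by translation. We now fix $K$ so large that
\begin{equation}\label{eq:links}
M\varphi_t(x)\varphi_{t'}(y)\le w(x-y)\qquad\text{whenever }|t-t'|\le1,\ x\ne y .
\end{equation}
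Since $R_{n+1}\le R_n\le\bar r$, \eqref{eq:phi} also provides an $\ve\in(0,b/2]$, independent of $k$, with $\ve\varphi_n\le w$ and $\ve\varphi_{n-1}\le w$. Our chain is
\[
e_0,\ \varphi_n,\ \dots,\ \varphi_1,\ \varphi_0,\ \varphi_{-1},\ \dots,\ \varphi_{-(n-1)},\ e_k .
\]
It has $2n$ inner vectors. At its two ends we take $J_{00}=J_{2n+1,2n+1}=a$ and $J_{01}=J_{2n,2n+1}=\ve$. By \eqref{eq:links}, the matrix \eqref{eq:chain} obeys the entrywise bound in \eqref{eq:class} whenever all entries of $J-aI$ are at most $M$ in modulus. It remains to choose the inner $2n\times2n$ block of $J$.

{\sl The class $\cP$.} Let the inner block have $a$ on the diagonal and $b/2$ next to it. Then $\|J-aI\|\le b$, so $A_k\in\cP$. The determinant of the inner block is $(z_+^{2n+1}-z_-^{2n+1})/(z_+-z_-)$ with $z_\pm=(\sqrt M\pm\sqrt m)^2/4$. By Fischer's inequality $\det J\le Cz_+^{2n}$. Since $b/(2z_+)=q$, the entry \eqref{eq:corner} is at least $cq^{2n}=cp^n$.

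{\sl The class $\cG$.} Let the inner block have zero diagonal and the entries $a,b,a,\dots,b,a$ next to it. The entries $a$ of $J$ form $a$ times a permutation matrix, and the remaining entries form a matrix of norm at most $b$. So the singular values of $J$ lie in $[m,M]$, and $A_k\in\cG$. Only two permutations contribute to the determinant, and $|\det J|=a^{2n+2}-\ve^4b^{2n-2}$. Hence the entry \eqref{eq:corner} is at least $\ve^2a^nb^{n-1}/a^{2n+2}=c(b/a)^n=cp^n$.

In both cases, \eqref{eq:n} and gluing finish the proof.
\end{proof}

\begin{example}\label{ex:power}
For $w(r)=Lr^{-s}$ with $d/2<s<d$, the function $\Phi$ is a multiple of $r^\beta$. So $N(R)=\log\log R/\log(1/\beta)+O(1)$, and $p^{N(R)}$ is of the order $(\log R)^{-\gamma}$ with $\gamma$ from \eqref{eq:gamma}. Note that $\gamma$ does not depend on $L$.

For $w(r)=r^{-d/2}/\log(er)$ we get $\Phi(r)=(\log(er))^{1/d}$. The slowest decay of the inverse is then of the order $p^{\log^*|k|}$, where $\log^*$ is the iterated logarithm.
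\end{example}

\section{The decay at the edge of the Wiener algebra}\label{sec:crit}
As $s$ approaches $d$, the exponents \eqref{eq:gamma} tend to infinity. We now consider profiles that are $C^1$ for large $r$ and satisfy, as $r\to\infty$,
\begin{equation}\label{eq:crit}
\frac{rw'(r)}{w(r)}\to-d,\qquad r^dw(r)\to L\in[0,\infty),\qquad V(r):=\int_{|z|\le r}w(z)\,dz\to\infty .
\end{equation}
Thus $V$ measures how fast the Wiener norm of the profile diverges. For a unit vector $e\in\R^d$ and $0\le\mu<d/2$ let
\begin{equation}\label{eq:Psi}
\Psi(\mu)\ :=\ \int_{\R^d}\Big(\frac{|z|^\mu+|z|^{-\mu}}2-1\Big)\frac{dz}{|e-z|^d\,|z|^{d/2}} .
\end{equation}
This function is continuous and increases strictly from $0$ to $\infty$.

To evaluate it we let the order of a Riesz potential tend to zero, as Beckner \cite{Beckner} does for the logarithmic uncertainty principle. For $0<\alpha<t<d$, the Riesz composition formula \cite[\S5.10]{LL} gives
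\begin{align*}
\int_{\R^d}\frac{dz}{|e-z|^{d-\alpha}|z|^t}
&=c_\alpha\,\frac{\Gamma(\frac{d-t}2)\,\Gamma(\frac{t-\alpha}2)}{\Gamma(\frac t2)\,\Gamma(\frac{d-t+\alpha}2)}\\
&=c_\alpha\Big(1-\frac\alpha2\Big[\psi\Big(\frac t2\Big)+\psi\Big(\frac{d-t}2\Big)\Big]+O(\alpha^2)\Big),
\end{align*}
where $c_\alpha=\pi^{d/2}\Gamma(\frac\alpha2)/\Gamma(\frac{d-\alpha}2)\sim\omega/\alpha$ as $\alpha\to0$. Combining the values $t=d/2\pm\mu$ and $t=d/2$ and using dominated convergence, we get
\begin{equation}\label{eq:digamma}
\Psi(\mu)\ =\ \frac\omega2\Big[2\psi\Big(\frac d4\Big)-\psi\Big(\frac d4+\frac\mu2\Big)-\psi\Big(\frac d4-\frac\mu2\Big)\Big].
\end{equation}
For those $\lambda>0$ with $\mu:=d/2-\lambda\omega L>0$, put
\[
\Theta(\lambda):=1/\lambda\quad\text{if }L=0,\qquad\qquad\Theta(\lambda):=L\,\Psi(\mu)\quad\text{if }L>0 .
\]
Then $\Theta$ decreases strictly from $\infty$ to $0$. Let $\lambda_*$ be the solution of $\Theta(\lambda_*)=m$.

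Fix $\lambda$ in the domain of $\Theta$. Put $h=\sqrt w$ and, for large $r$, $E(r)=e^{-\lambda V(r)}/h(r)$. Since $rE'(r)/E(r)\to\mu>0$, we can extend $E$ to a positive nondecreasing function on $[0,\infty)$. For $x\ne y$ let
\[
\nu=\nu(x,y):=w(x-y)\frac{h(y)}{h(x)},\qquad\theta=\theta(x,y):=\frac{E(x)}{E(y)},
\]
and for $0<\delta<1$ let $Y_\delta(x):=\{y\ne x:|x-y|\ge\delta\max(|x|,|y|)\}$. The upper bound will depend on the first of the following sums, and the example on the other two:
\[
S(x):=\sum_{y\ne x}\nu\Big(\frac{\theta+\theta^{-1}}2-1\Big),\quad
S_\delta(x):=\sum_{y\in Y_\delta(x)}\nu\,(\theta-1),\quad
D_\delta(x):=\sum_{y\in Y_\delta(x)}\nu .
\]

\begin{lemma}\label{lem:sums}
Under \eqref{eq:crit}, these sums converge absolutely for every $x$. As $|x|\to\infty$, we have $S(x)\to\Theta(\lambda)$ and $S_\delta(x)\to\Theta_\delta$, where $\Theta_\delta\to\Theta(\lambda)$ as $\delta\to0$. The function $D_\delta$ is bounded, and it tends to zero if $L=0$.
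\end{lemma}
\begin{proof}
By \eqref{eq:crit}, as $r\to\infty$ and locally uniformly in $t>0$,
\begin{equation}\label{eq:rv}
\frac{w(tr)}{w(r)}\to t^{-d},\qquad V(tr)-V(r)\to\omega L\log t,\qquad\frac{E(tr)}{E(r)}\to t^\mu .
\end{equation}
The functions summed below vary by a factor $1+O(1/|y|)$ on the unit cube around $y$. Comparing sums with integrals and using $V'(r)=\omega r^{d-1}w(r)$, we find for every $t>0$ that
\begin{equation}\label{eq:V}
\sum_{|y|\le r}w(y)e^{tV(y)}\sim\frac{e^{tV(r)}}t,\qquad\sum_{|y|>r}w(y)e^{-tV(y)}\sim\frac{e^{-tV(r)}}t .
\end{equation}
Similarly, since $rh'(r)/h(r)\to-d/2$, we have for $r\ge1$
\begin{equation}\label{eq:h}
\sum_{|y|\le r}h(y)\le Cr^dh(r),\qquad\sum_{|y|>r}h(y)^3\le Cr^dh(r)^3 .
\end{equation}
The two tail estimates give absolute convergence. Now fix a small $\tau<\min(\delta,1-\delta)$, let $|x|\to\infty$, and split the range of $y$ into four parts.

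For $|y|\le\tau|x|$ we have $\theta\ge1$ and $\nu\theta=(1+O(\tau))\,e^{-\lambda V(x)}h(y)/E(y)$, where $h/E=we^{\lambda V}$ outside a fixed finite set. For $|y|>|x|/\tau$ we have $\theta\le1$ and $\nu/\theta=(1+O(\tau))\,e^{\lambda V(x)}w(y)e^{-\lambda V(y)}$. By \eqref{eq:h}, the sum of $\nu$ over these two parts is at most $CL\tau^{d/2}+o(1)$. So, by \eqref{eq:rv} and \eqref{eq:V}, their joint contribution to each of $S(x)$ and $S_\delta(x)$ is
\begin{equation}\label{eq:far}
(1+O(\tau))\,\frac{\tau^{\lambda\omega L}}\lambda+O(L\tau^{d/2})+o(1).
\end{equation}

The part $|x-y|\le\tau|x|$ does not meet $Y_\delta(x)$. There $\nu\le C|x-y|^{-d}$ and $|\log\theta|\le C|x-y|/|x|$, so it contributes $O(\tau^2)$ to $S(x)$.

In the remaining part write $x=|x|e$ and $y=|x|z$. Uniformly on it,
\[
|x|^d\nu=L\,|e-z|^{-d}|z|^{-d/2}+o(1),\qquad\theta=|z|^{-\mu}+o(1),
\]
so its contributions are Riemann sums. This proves the claims on $D_\delta$.

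Finally let $\tau\to0$. If $L=0$, only \eqref{eq:far} survives, and both limits equal $1/\lambda$. If $L>0$ then \eqref{eq:far} disappears, $S(x)\to L\Psi(\mu)$, and
\[
\Theta_\delta\ =\ L\int_{|e-z|\ge\delta\max(1,|z|)}(|z|^{-\mu}-1)\,\frac{dz}{|e-z|^d\,|z|^{d/2}} .
\]
The inversion $z\mapsto z/|z|^2$ preserves both the domain and the measure $|e-z|^{-d}|z|^{-d/2}dz$. So $|z|^{-\mu}$ may be replaced by $(|z|^\mu+|z|^{-\mu})/2$, and $\Theta_\delta\to L\Psi(\mu)$ by monotone convergence.
\end{proof}

\begin{theorem}\label{th:crit}
Let the profile $w$ satisfy \eqref{eq:crit}, and let $m>0$.

{\rm a)} If $\lambda>\lambda_*$ and $M>m$, then $d_k(A^{-1})\le C\,w(k)\,e^{2\lambda V(k)}$ for all $A\in\cP(w,m,M)$ and $k\ne0$.

{\rm b)} If $0<\lambda<\lambda_*$, then there are an $M>m$ and a real $A\in\cP(w,m,M)$ with $d_k(A^{-1})\ge c\,w(k)\,e^{2\lambda V(k)}$ for all sufficiently large $|k|$. If $L=0$, every $M>m$ will do.
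\end{theorem}
\begin{proof}
Put $R=|k|$ and $r=R/3$. Both parts use Schur's test in the following form: for a symmetric kernel $W\ge0$,
\begin{equation}\label{eq:Schur}
\sum_{x,y}W(x,y)|f(x)f(y)|\ \le\ \sum_x|f(x)|^2\sum_yW(x,y)\frac{h(y)}{h(x)} .
\end{equation}

a) Decreasing $\lambda$ if necessary, we may assume that it is in the domain of $\Theta$, so $\Theta(\lambda)<m$. Let $u=A^{-1}e_0$. For $T\ge E(0)$ let $E_T$ be the operator of multiplication by $\min(E,T)$, and put $f=E_Tu$. Then $E_TAE_T^{-1}f=E(0)e_0$. The self-adjoint part of $E_TAE_T^{-1}$ differs from $A$ by a matrix with zero diagonal and with entries bounded by $w(x-y)\big((\theta+\theta^{-1})/2-1\big)$. Hence, by \eqref{eq:Schur},
\[
\sum_x(m-S(x))\,|f(x)|^2\ \le\ E(0)|f(0)|\ \le\ E(0)^2/m .
\]
By Lemma \ref{lem:sums}, $m-S(x)\ge c$ outside a fixed finite set, and on that set $|f(x)|\le E(x)/m$. Letting $T\to\infty$ we obtain $\|Eu\|\le C$. By translation, the corresponding bound holds for every column of $A^{-1}$.

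For $i-j=k$, apply Lemma \ref{lem:two} with $u',v'$ the restrictions of $u,v$ to the balls of radius $r$ around $j$ and $i$. By Cauchy--Schwarz, the squared $\ell^1$ norms of $u'$ and $v'$ are at most $C\sum_{|x|\le r}E(x)^{-2}$. The two balls are at distance at least $r$. So \eqref{eq:rv} and \eqref{eq:V} give
\[
|(A^{-1})_{ij}|\ \le\ \frac C{E(r)^2}+Cw(r)\sum_{|x|\le r}\frac1{E(x)^2}\ \le\ Cw(R)\,e^{2\lambda V(R)} .
\]

b) Now $\Theta(\lambda)>m$. Choose $\delta$ and $m'$ with $m<m'<\Theta_\delta$. Let $W(x,y)=w(x-y)$ if $y\in Y_\delta(x)$ and $W(x,y)=0$ otherwise. This kernel is symmetric, and $W(0,y)>0$ for all $y\ne0$. Put
\[
D(x):=\sum_yW(x,y)\frac{h(y)}{h(x)},\qquad H:=m'I+{\rm diag}(D)-W .
\]
Here $D=D_\delta$ is bounded, and \eqref{eq:Schur} gives $m'I\le H\le(m'+2\sup D)I$. Applying the matrix $H$ pointwise to the functions $h$ and $h/E$, we find
\[
Hh=m'h,\qquad H(h/E)=(m'-S_\delta)\,h/E\ \le\ C\one_F,
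\]
where $F$ is a finite set, by Lemma \ref{lem:sums}.

Let $R$ be so large that $\Omega:=\{|x|\le r\}$ contains $F$, and let $H_\Omega$ be the section of $H$ on $\Omega$. By the Neumann series around its diagonal, $H_\Omega^{-1}$ has nonnegative entries. Put $g=H_\Omega^{-1}\one\ge0$. The row of $H_\Omega g=\one$ with index $0$ reads
\[
(m'+D(0))\,g(0)=1+\sum_{y\in\Omega}W(0,y)g(y),
\]
so that $\sum_{y\in F}g(y)\le Cg(0)$.

The function $f=h/E-h/E(r)$ is nonnegative on $\Omega$ and nonpositive elsewhere. Hence $H_\Omega(f|_\Omega)\le Hf\le C\one_F$ on $\Omega$. Pairing this with $g$ gives $\sum_\Omega f\le Cg(0)$. Since $E(r/2)/E(r)\to2^{-\mu}<1$, we conclude from \eqref{eq:rv} and \eqref{eq:V} that
\begin{equation}\label{eq:g0}
g(0)\ \ge\ c\sum_{|x|\le r/2}\frac{h(x)}{E(x)}\ \ge\ c\,e^{\lambda V(R)} .
\end{equation}

Now couple two copies. Let $\zeta=\ve w(2R)$, where $\ve\in(0,1]$ is so small that $\zeta|\Omega|\le m'-m$ for all large $R$. This is possible because $R^dw(R)$ is bounded. On $\Omega\cup(k+\Omega)$ define
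\[
A_k\ =\ \begin{pmatrix}H_\Omega&-\zeta\one\one^T\\-\zeta\one\one^T&H_\Omega\end{pmatrix}.
\]
Its spectrum lies in $[m,M]$ for any $M\ge2m'-m+2\sup D$. Extended by $aI$, it belongs to $\cP$. The Neumann series for $A_k^{-1}$ around $H_\Omega\oplus H_\Omega$ has entrywise nonnegative terms. The term of first order gives $(A_k^{-1})_{k0}\ge\zeta g(0)^2$. By \eqref{eq:g0} and gluing, we have the required matrix.

If $L=0$ then $D_\delta(x)\to0$. Multiply $W(x,y)$ by a small positive constant whenever $x$ or $y$ lies in a large fixed ball. This makes $\sup D$ as small as we please. It does not change the limit of $S_\delta(x)$, since each fixed $y$ contributes $o(1)$. Taking $m'$ close to $m$, we can then use any $M>m$.
\end{proof}

\begin{example}\label{ex:crit}
For $w(r)=Lr^{-d}$, the function $w(r)e^{2\lambda V(r)}$ is a multiple of $r^{-2\mu}$. The threshold exponent is therefore $\eta=2\mu$ with $L\Psi(\mu)=m$, which by \eqref{eq:digamma} is equation \eqref{eq:eta}. It tends to $d$ as $L/m\to0$ and to $0$ as $L/m\to\infty$.

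For $w(r)=Br^{-d}/\log(er)$ with $B>0$, we have $L=0$ and $\lambda_*=1/m$. For any fixed $M>m$, the bound $d_k(A^{-1})=O(|k|^{-d}(\log|k|)^t)$ holds on $\cP$ if $t>2\omega B/m-1$ and fails if $t<2\omega B/m-1$.
\end{example}

\begin{remark}
Theorem \ref{th:crit} does not decide the endpoint $\lambda=\lambda_*$, or the best exponent for a prescribed $M$ when $L>0$. Nor have we determined sharp rates for $\cG$ under \eqref{eq:crit}, or for profiles such as $r^{-d}\log r$ that lie between \eqref{eq:sub} and \eqref{eq:crit}.
\end{remark}

\section{The generalized Wiener class is not inverse closed}\label{sec:gen}
For an integer-valued metric $\varrho$, the generalized Wiener norm of \cite[\S4.1]{BL} is
\[
\lW A\rW_\varrho\ :=\ \sum_{n\ge0}\ \sup\{|a_{ij}|:\varrho(i,j)=n\}.
\]
Finiteness of this norm is not preserved by inversion, even among band-dominated positive definite matrices.

\begin{proposition}
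Let $d\ge2$, and let $\varrho$ be the $\ell^1$ or the $\ell^\infty$ metric on $\Z^d$. There is a real, positive definite and invertible $A$ with $\lW A\rW_\varrho<\infty$ and $\lW A^{-1}\rW_\varrho=\infty$. It can be chosen as a limit of banded matrices in the norm $\|\cdot\|+\lW\cdot\rW_\varrho$.
\end{proposition}
\begin{proof}
Take $w(r)=r^{-3/2}$, so that $\lW\cdot\rW_\varrho$ is finite on $\cP$. For $n\ge2$ let $[m,M]=[1-1/n,1+1/n]$. Consider the finite blocks constructed for $k=(l,0,\dots,0)$ in Theorem \ref{th:main} if $d=2$, and in Theorem \ref{th:l2} if $d\ge3$. The entries $|(A_k^{-1})_{k0}|$ are bounded below by a multiple of a power of $\log l$, so finitely many of them add up to at least $n$.

Glue these finite families for all $n$ to obtain $A$. Then $\lW A^{-1}\rW_\varrho=\infty$. Replacing all families from the $n$-th on by the identity gives a banded matrix. The error has operator norm at most $1/n$ and off-diagonal entries at most $\min(w(i-j),1/n)$. So it tends to zero in both norms.
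\end{proof}

The usual Wiener algebra over $\Z^d$, with the norm $\sum_{k\in\Z^d}d_k(A)$, is of course inverse closed. The norm $\lW\cdot\rW_\varrho$ differs from it by ignoring the number of points on a sphere.

\section{Applications to Gaussian processes}\label{sec:Gauss}
Every real $\Sigma\in\cP$ is the covariance matrix of a centered Gaussian process $(X_i)_{i\in\Z^d}$. The partial correlation of $X_i$ and $X_j$ given all other variables is
\[
-\,(\Sigma^{-1})_{ij}\big/\sqrt{(\Sigma^{-1})_{ii}(\Sigma^{-1})_{jj}},
\]
and the denominator lies in $[1/M,1/m]$. Bickel and Lindner \cite[\S6]{BL} use inverse closedness to relate approximate independence to approximate conditional independence. Our theorems measure this relation when only a bound on the individual covariances and on the spectrum is known.

The relation can break down completely. In the process from Theorem \ref{th:l2}\,b) with $w(r)=r^{-d/2}$, the covariances are at most $|i-j|^{-d/2}$. Yet at every nonzero lag there is a pair of variables whose partial correlation has modulus
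\[
\frac{\xi^2}{mM+\xi^2}\ =\ \frac{(\sqrt\kappa-1)^2}{\kappa+1},
\]
which is close to $1$ for large $\kappa$.

A loss occurs even for beta mixing processes. Let $d=1$. By \cite[Theorem 5.4]{BL}, a process with bounded invertible $\Sigma=(\sigma_{ij})$ is beta mixing iff $\sup_n\sum_{i\le n}\sum_{j\ge n+l}\sigma_{ij}^2\to0$ as $l\to\infty$. This holds for all real $\Sigma\in\cP$ when $w(r)=1/(r\log(er))$. By Example \ref{ex:crit}, the partial correlations can nevertheless exceed $w$ by any prescribed power of $\log|i-j|$, provided that $m$ is small enough.

Finally, we show that stationarity rules out the logarithmic rate.

\begin{proposition}
Let $d=1$ and $w(r)=Lr^{-s}$ with $1/2<s<1$. If $\Sigma\in\cG$ has constant diagonals, then $d_k(\Sigma^{-1})\le C|k|^{1-2s}$ for all $k\ne0$.
\end{proposition}
\begin{proof}
Let $f(t)=\sum_lf_le^{ilt}$ be the symbol of $\Sigma$, so that $m\le|f|\le M$ a.e., and put $\alpha=s-1/2$. By Parseval's identity, $\|f(\cdot+y)-f\|_2\le C|y|^\alpha$. Put $\tilde f=f(\cdot+\pi/k)$ and $g=1/(f\tilde f)$. Then also $\|g(\cdot+y)-g\|_2\le C|y|^\alpha$, uniformly in $k$. Averaging the square of this over $0<y<2/r$, and then summing dyadically, we get
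\[
\sum_{|l|>r}|g_l|^2\le Cr^{-2\alpha}\qquad\text{and}\qquad\sum_{|l|\le r}|g_l|\le Cr^{1-s},\qquad r\ge1/2 .
\]
The $k$-th Fourier coefficient of $1/f-1/\tilde f=(\tilde f-f)g$ is
\[
2\,(1/f)_k\ =\ \sum_l(\tilde f-f)_{k-l}\,g_l .
\]
The terms with $|l|\le|k|/2$ contribute at most $C|k|^{-s}|k|^{1-s}$. By Cauchy--Schwarz, the others contribute at most $C|k|^{-2\alpha}$. Both bounds equal $C|k|^{1-2s}$.
\end{proof}

For instance, take $d=1$, $s=3/4$ and $\kappa=9$. The partial correlations of a stationary process in $\cP$ are then $O(|i-j|^{-1/2})$. Without stationarity, the sharp bound is $O((\log|i-j|)^{-2})$.

\end{document}
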